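# A short proof of minimaxity for empirical Bayes predictive densities in normal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the James–Stein type predictive densities of Xu and Zhou for a $p$-variate normal model with known spherical covariances, under Kullback–Leibler (KL) loss. We give a short proof of their minimaxity theorem. It rests on one inequality between consecutive central chi-square expectations and uses no integration by parts. The proof also removes their positive lower limit on the shrinkage constant, raises the upper limit, and weakens the condition on the dimension. For $p\ge3$ and shrinkage constant $p-2$, the same method gives their oracle inequality with a smaller constant.

*AMS subject classifications:* primary 62C12; secondary 62C20, 62J07.

*Keywords:* Predictive density; Kullback–Leibler loss; Empirical Bayes; Minimaxity; Poisson mixture; Oracle inequality.

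## 1. Introduction

A predictive density reports both where a future observation is expected to fall and how uncertain that forecast is. In high dimensions, shrinkage can improve both parts of the report. The improvement is harder to prove than in point estimation, because the spread of the forecast depends on the data along with its center.

Let $X\sim N_p(\theta,v_xI_p)$ and $Y\sim N_p(\theta,v_yI_p)$ be independent, with $\theta$ unknown and $v_x,v_y>0$ known. Write $r=v_y/v_x$. An estimate $\hat p(y\mid x)$ of the density $p(y\mid\theta)$ of $Y$ has KL risk
$$R(\theta,\hat p)=E\log\frac{p(Y\mid\theta)}{\hat p(Y\mid X)}.$$
The benchmark is the Bayes rule for the uniform prior, $\hat p_U\sim N_p(x,(v_x+v_y)I_p)$. It has constant risk and is minimax for all $p$, $v_x$ and $v_y$ [9,5]. For $p\ge3$ it is dominated by Bayes rules for suitable shrinkage priors [8,5], but those rules are not normal densities.

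Xu and Zhou [13] proposed the normal densities
$$\hat p_k(y\mid x)\sim N_p\big(\lambda_kx,\ (v_y+\lambda_kv_x)I_p\big),\qquad \lambda_k=\Big(1-\frac{kv_x}{\|x\|^2}\Big)_+ . \tag{1}$$
Their main theorem [13, Theorem 1] states that $\hat p_k$ is minimax if $p\ge p_0$ and $k_{\min}\le k\le k_{\max}$, where
$$p_0=\frac{4(r+1)+4\sqrt{2+3r/2}}{(1+2r)r/(1+r)},\qquad k_{\min}=\frac{2+\sqrt{2+3r/2}}{r},$$
$$k_{\max}=\frac{1+2r}{1+r}\,p-4-\frac{4+2\sqrt{2+3r/2}}{r}. \tag{2}$$
They also gave an oracle inequality for $\hat p_{p-2}$. Both results are reviewed in [6]. Oracle inequalities for other predictive densities were later obtained by Mukherjee and Johnstone [11] and by Yano and Komaki [14]. Okudo and Komaki [12] studied other normal predictive densities, and proved dominance in the limit $v_y\to\infty$.

The only earlier proof of the minimaxity theorem that we know is the original one. It applies Stein's identity twice, rotates the coordinates, conditions on $p-1$ of them, and integrates by parts a third time, with boundary terms caused by the truncation in (1). The resulting risk bound contains terms in $1/k$. One must then solve a quadratic inequality in $k$ and estimate its discriminant.

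We replace these steps by one observation: the weight function that appears in the risk difference becomes nondecreasing when multiplied by a suitable power of its argument. This gives an inequality between consecutive terms of the Poisson mixture for $\|X\|^2/v_x$, which controls both cross terms in the risk. The resulting condition is linear in $k$.

The tools are classical. Poisson mixture calculations of quadratic risk go back to James and Stein [7], Baranchik [2] and Bock [3]; see [10] for a recent use together with the covariance inequality. Monotonicity of a shrinkage function after weighting by a power appears in the minimaxity conditions of Alam [1] and Efron and Morris [4]. Our contribution is to show that these tools also handle the random variance in (1).

Section 2 fixes the notation. Section 3 proves the minimaxity theorem, and Section 4 proves the oracle inequality. Section 5 discusses the argument. The lemmas are proved in the Appendix, and no result of [13] is assumed.

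## 2. The empirical Bayes predictive densities and their loss

Put
$$Z=X/\sqrt{v_x},\qquad \mu=\theta/\sqrt{v_x},\qquad \varepsilon=Z-\mu,\qquad S=\|Z\|^2,\qquad m=\|\mu\|^2 .$$
For a coefficient $\lambda\in[0,1]$, constant or depending on $x$, let $\hat p_\lambda\sim N_p(\lambda x,(v_y+\lambda v_x)I_p)$. By the formula for the KL divergence between two normal laws, its loss $L$ satisfies
$$2L=p\log\frac{\lambda+r}{r}+\frac{\|\lambda Z-\mu\|^2-p\lambda}{\lambda+r}. \tag{3}$$
This is also the starting point of [13]. Taking $\lambda=1$ gives $2R(\theta,\hat p_U)=p\log(1+1/r)$.

Fix $k>0$, so that $\lambda_k=(1-k/S)_+$. Define the constants
$$a=1+1/r,\qquad d=p-2a,$$
and the weight $h=h(S)=(1-\lambda_k)/(\lambda_k+r)$. Explicitly,
$$h(s)=\frac{k}{(1+r)\max(s,k)-k}.$$
We need two properties of this continuous function:
$$1<1+h(s)\le a,\qquad\text{and}\qquad s^ah(s)\ \text{is nondecreasing}. \tag{4}$$
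The first is immediate. For the second, $h=1/r$ is constant on $[0,k]$, and for $s>k$ the derivative of $\log\{s^ah(s)\}$ is $\{a-1-h(s)\}/s\ge0$.

## 3. Minimaxity

### 3.1. A sufficient condition

We first express the risk difference through the two cross terms
$$A=E[h\,Z'\varepsilon],\qquad B=E[h\,\mu'\varepsilon].$$

**Lemma 1.** *For $k>0$, the difference $D=2\{R(\theta,\hat p_U)-R(\theta,\hat p_k)\}$ equals*
$$D=p\,E\Big[\log(1+h)-\frac ha\Big]-E[h\min(S,k)]+\frac{(1+2r)A+B}{1+r}. \tag{5}$$

**Proof.** See Appendix. □

The monotonicity in (4) bounds both cross terms by multiples of $Eh$.

**Lemma 2.** *For $k>0$ we have $A\ge d\,Eh$. If also $d>0$, then*
$$B\ge-\frac{4a}{\min(d,2)}\,Eh .$$

**Proof.** See Appendix. □

**Theorem 1.** *Suppose that $d=p-2-2/r>0$ and*
$$0<k\le K:=\frac{1+2r}{1+r}\,d-\frac{4}{r\min(d,2)}. \tag{6}$$
*Then $R(\theta,\hat p_k)<R(\theta,\hat p_U)$ for every $\theta$, and so $\hat p_k$ is minimax. In particular, this holds whenever $p\ge p_0$ and $0<k\le k_{\max}$.*

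**Proof.** By (4), $\log(1+h)>h/(1+h)\ge h/a$, so the first term of (5) is positive. The second term is at least $-k\,Eh$. By Lemma 2 and $a/(1+r)=1/r$, the third is at least $K\,Eh$. Hence
$$D>(K-k)\,Eh\ge0 .$$

For the last assertion, put $M=\frac{1+2r}{1+r}p-4a$ and $b=\sqrt{8+6r}/r$. By (2), the condition $p\ge p_0$ says that $M\ge2b$, and $k_{\max}=M-b$. Since $\frac{1+2r}{1+r}d=M+2/r$, we get $d>M/2\ge b>0$. Therefore
$$K\ge M+\frac2r-\frac4r\Big(\frac12+\frac1b\Big)=M-\frac4{rb}>M-b=k_{\max},$$
because $rb^2=6+8/r>4$. □

As $k_{\min}>0$, Theorem 1 contains the whole of [13, Theorem 1].

**Remark 1.** The numerical examples in [13] use the lower limit $2\sqrt{2+3r/2}/r$ instead of the $k_{\min}$ displayed in that paper's theorem. Theorem 1 covers both versions.

### 3.2. Numerical comparison

When $p\ge4+2/r$, the limit in (6) reduces to $K=\frac{1+2r}{1+r}p-4-4/r$. The table compares the two sets of conditions at the variance ratios used in [13], with coefficients rounded to two decimals. The last two columns give the dimensions in which each theorem shows $\hat p_{p-2}$ to be minimax.

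| $r$ | $k_{\max}$, for $p\ge p_0$ | $K$, for $p\ge4+2/r$ | $\hat p_{p-2}$ by [13] | $\hat p_{p-2}$ by (6) |
|---|---|---|---|---|
| 1 | $1.50p-11.74$ | $1.50p-8.00$ | $p\ge20$ | $p\ge12$ |
| 3 | $1.75p-7.03$ | $1.75p-5.33$ | $p\ge7$ | $p\ge5$ |
| 5 | $1.83p-6.03$ | $1.83p-4.80$ | $p\ge5$ | $p\ge4$ |
| 10 | $1.91p-5.22$ | $1.91p-4.40$ | $p\ge4$ | $p\ge3$ |
| 20 | $1.95p-4.77$ | $1.95p-4.20$ | $p\ge3$ | $p\ge3$ |

## 4. The oracle inequality

This section is not needed for Theorem 1. It shows that the same method proves the second theorem of [13], which compares $\hat p_{p-2}$ with the ideal density $\hat p_{\lambda^*}$, where $\lambda^*=m/(p+m)$. We begin with the oracle risk.

**Lemma 3.** *If $\lambda=\lambda(S)\in[0,1]$ is a nondecreasing function of $S$, then*
$$R(\theta,\hat p_\lambda)\ge R(\theta,\hat p_{\lambda^*})=\frac p2\log\frac{\lambda^*+r}{r}.$$

**Proof.** See Appendix. □

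We also need a bound on $B$ that does not require $d>0$.

**Lemma 4.** *If $p\ge2$ and $k>0$, then $B\ge-2a/r$.*

**Proof.** See Appendix. □

**Theorem 2.** *For $p\ge3$, $r>0$ and every $\theta$,*
$$R(\theta,\hat p_{\lambda^*})\le R(\theta,\hat p_{p-2})\le R(\theta,\hat p_{\lambda^*})+\frac2r+\frac5{2r^2}. \tag{7}$$

**Proof.** The first inequality is a case of Lemma 3. For the second, let $k=p-2$ and
$$\Psi(s)=k\log\{1+h(s)\}+(k-s)_+/r .$$
In (5), use $h\min(S,k)=kh-(k-S)_+/r$, the bound $A\ge d\,Eh$, and Lemma 4. The coefficient of $Eh$ becomes $\frac{1+2r}{1+r}d-p/a-k=-2-2/r$. Thus
$$D\ge E\Psi(S)+2E[\log(1+h)-h]-\frac2r\,Eh-\frac2{r^2}\ \ge\ E\Psi(S)-\frac5{r^2},$$
where the last step uses $\log(1+h)\ge h-h^2/2$ and $h\le1/r$.

The derivative $\Psi'(s)=-h(s)\min(1,k/s)$ is nondecreasing, so $\Psi$ is convex. Put $c=(1+r)(p+m)$ and $G(t)=-t\log(1-t/c)$. Jensen's inequality gives
$$E\Psi(S)\ge\Psi(p+m)=G(p-2).$$
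By Lemma 3, $2\{R(\theta,\hat p_U)-R(\theta,\hat p_{\lambda^*})\}=G(p)$. For $0\le t\le p$,
$$G'(t)=\log\Big(1+\frac t{c-t}\Big)+\frac t{c-t}\le\frac{2t}{c-t}\le\frac2r .$$
Consequently,
$$2\{R(\theta,\hat p_{p-2})-R(\theta,\hat p_{\lambda^*})\}=G(p)-D\le G(p)-G(p-2)+\frac5{r^2}\le\frac4r+\frac5{r^2}.\qquad\square$$

The constant stated in [13, Theorem 2] is $2/r+5/(2r^2)+4/r^3$, so (7) implies that theorem. At $r=1$ the constant falls from $17/2$ to $9/2$. For fixed $r$, the excess risk per coordinate tends to zero as $p\to\infty$, uniformly in $\theta$. This is the property used in [13] to deduce asymptotic minimaxity.

**Remark 2.** The proof above also repairs three points in the argument for [13, Theorem 2].

(i) The lower bound is deduced there from the optimality of $\lambda^*$, which is established only among constant coefficients. Lemma 3 extends it to the random coefficient $\lambda_{p-2}$.

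(ii) The Jensen step there does not account for the truncation. At $\theta=0$ it would give $E\log(1+\lambda_{p-2}/r)\le\log\{1+2/(pr)\}$, whereas for fixed $r$ the left side has order $p^{-1/2}$. The term $(k-s)_+/r$ in $\Psi$ restores convexity.

(iii) The calculation there ends with $5/r^2$ in place of the stated $5/(2r^2)$.

## 5. Discussion

The proof of Theorem 1 has two parts: the algebraic identity (5) and the chi-square inequality (11) below. The random variance is handled by splitting $\|\varepsilon\|^2$ as $Z'\varepsilon-\mu'\varepsilon$. In the Poisson mixture, each of these two terms involves only consecutive chi-square expectations of $h$, so one inequality bounds both. That inequality needs only the monotonicity of $s^ah(s)$. The corner of $h$ at $s=k$ therefore needs no separate treatment, and since $a$ does not depend on $k$, no terms in $1/k$ arise.

For fixed $p\ge3$ and $r\to\infty$, the limit $K$ tends to $2(p-2)$, the classical upper limit for James–Stein estimation under quadratic loss. For finite $r$, condition (6) is sufficient, and we do not claim that it is necessary.

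## Appendix

Lemmas 1 and 2 complete the proof of Theorem 1. Lemmas 3 and 4 are used only for Theorem 2.

**Proof of Lemma 1.** Write $\lambda=\lambda_k$. Then $\lambda Z-\mu=\varepsilon-(1-\lambda)Z$, $(1-\lambda)S=\min(S,k)$ and $1/(\lambda+r)=(1+h)/(1+r)$. Hence
$$\frac{\|\lambda Z-\mu\|^2-p\lambda}{\lambda+r}=\frac{1+h}{1+r}\,(\|\varepsilon\|^2-p)+h\{p+\min(S,k)-2Z'\varepsilon\}.$$
We have $E\|\varepsilon\|^2=p$ and $E[h\|\varepsilon\|^2]=A-B$. So (3) gives
$$D=p\,E\log(1+h)-\frac{A-B-p\,Eh}{1+r}-p\,Eh-E[h\min(S,k)]+2A,$$
which is (5). □

**Proof of Lemma 2.** For a function $f$ of at most linear growth, write $f_j=Ef(\chi^2_{p+2j})$. The standard mixture representation of the noncentral chi-square law states that
$$Ef(S)=Ef_J,\qquad J\sim\text{Poisson}(m/2). \tag{8}$$
For bounded $f$ it yields the familiar identities
$$E[Sf(S)]=E[(p+2J)f_{J+1}],\qquad E[\mu'Z\,f(S)]=E[2Jf_J],\qquad m\,Ef(S)=E[2Jf_{J-1}], \tag{9}$$
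where $2Jf_{J-1}$ is read as $0$ at $J=0$. The first holds because $s$ times the $\chi^2_n$ density is $n$ times the $\chi^2_{n+2}$ density. For the second, replace $\mu$ by $t\mu$ in (8) and differentiate the normal density and the Poisson weights at $t=1$. This gives $E[(\mu'Z-m)f(S)]=E[(2J-m)f_J]$. The third is a shift of the Poisson index.

Since $Z'\varepsilon=S-\mu'Z$ and $\mu'\varepsilon=\mu'Z-m$, we obtain
$$A=E[(p+2J)h_{J+1}-2Jh_J],\qquad B=-E[2J(h_{J-1}-h_J)]. \tag{10}$$

The key inequality is
$$(p+2j)\,h_{j+1}\ge(d+2j)\,h_j,\qquad j=0,1,2,\dots \tag{11}$$
It is trivial if $n:=d+2j\le0$. Otherwise let $U\sim\chi^2_n$, where $n$ need not be an integer. As $p+2j=n+2a$, the $\chi^2_{p+2j}$ density is $Cs^a$ times the density of $U$, for a constant $C>0$. Hence
$$(p+2j)h_{j+1}-nh_j=C\,E[(U-n)\,U^ah(U)]=C\operatorname{Cov}\{U,\,U^ah(U)\}\ge0,$$
because by (4) both arguments of the covariance are nondecreasing functions of $U$.

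Inserting (11) in (10) gives $A\ge d\,Eh_J=d\,Eh$. Now let $d>0$. For $j\ge1$, inequality (11) at $j-1$ gives
$$h_{j-1}-h_j\le\frac{2a\,h_j}{d+2(j-1)}\le\frac{2a\,h_j}{j\min(d,2)} .$$
Inserting this in (10) gives the bound on $B$. □

**Proof of Lemma 3.** The value of $R(\theta,\hat p_{\lambda^*})$ follows from (3), since
$$E\|\lambda^*Z-\mu\|^2=p\lambda^{*2}+(1-\lambda^*)^2m=p\lambda^*.$$
Put $w=1/(\lambda+r)$ and $V=rZ+\mu$. Then (3) becomes
$$2L=\ell(w):=-p\log(rw)-p+S/w-2Z'V+w(pr+\|V\|^2),$$
which is convex in $w>0$. Let $w^*=1/(\lambda^*+r)$. Using $p\lambda^*-m=-m\lambda^*=-\lambda^{*2}(p+m)$, we find
$$-\ell'(w^*)=\lambda^{*2}(S-p-m)+2r(\lambda^*S-\mu'Z).$$
The function $f(S)=w^*-w$ is bounded and nondecreasing. By (9) and the index shift $E[2Jf_J]=m\,Ef_{J+1}$,
$$E[(\lambda^*S-\mu'Z)f(S)]=E[\{\lambda^*(p+2J)-m\}f_{J+1}]=\lambda^*E[(2J-m)f_{J+1}].$$
The tangent inequality $\ell(w)-\ell(w^*)\ge-\ell'(w^*)f(S)$ therefore gives
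$$2\{R(\theta,\hat p_\lambda)-R(\theta,\hat p_{\lambda^*})\}\ge\lambda^{*2}\operatorname{Cov}\{S,f(S)\}+4r\lambda^*\operatorname{Cov}(J,f_{J+1}).$$
Both covariances are nonnegative, because $f(s)$ is nondecreasing in $s$ and hence $f_j$ is nondecreasing in $j$. □

**Proof of Lemma 4.** For $j\ge1$, inequality (11) at $j-1$ and the bound $h\le1/r$ give
$$(p+2j-2)(h_{j-1}-h_j)\le2a\,h_{j-1}\le2a/r .$$
Since $2j\le p+2j-2$, it follows that $2j(h_{j-1}-h_j)\le2a/r$. Now apply (10). □
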